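\documentclass[a4paper,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{mathrsfs,amsmath,amssymb,amsthm,enumerate,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand\setA{\mathscr{A}}
\newcommand\setS{\mathscr{S}}
\newcommand\cX{\mathscr{X}}
\newcommand\cY{\mathscr{Y}}
\newcommand\tA{\tilde{A}}
\newcommand\R{\mathbb{R}}
\newcommand\T{^{\mathtt{t}}}
\newcommand\ip[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Symmetries and spectrum maximizing products]{On finite groups of real similarities whose orbits all have spectrum maximizing products}
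\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kozyakin showed that a similarity interchanging two matrices can force their spectrum maximizing products, if there are any, to be nonunique. We ask when a symmetry of this kind forces such products to exist. Let a nontrivial finite group of real similarity transformations act on the real $d{\times}d$ matrices. We prove that all its orbits have spectrum maximizing products if and only if $d=2$ and the group contains conjugation by a reflection. In that case the joint spectral radius of the orbit of $A$ equals $\max_{g}\rho(gA)$, where $g$ runs over the conjugating matrices of determinant $\pm1$, and we construct an extremal norm explicitly. For each of the remaining groups, uncountably many orbits have no spectrum maximizing product, and the joint spectral radius of the orbit is not a semialgebraic function of $A$. In particular, for $d\ge3$ the infimum of $\|A\|$ over the absolute norms in $\R^{d}$ is not semialgebraic.
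\end{abstract}

\maketitle

\section{Introduction}\label{S:intro}

Let $\setA$ be a finite set of real $d{\times}d$ matrices, and let $\setA^{n}$ be the set of products of $n$ factors from $\setA$. Writing $\rho(\Pi)$ for the spectral radius of a matrix $\Pi$, put
\[
\rho(\setA)=\lim_{n\to\infty}\max_{\Pi\in\setA^{n}}\|\Pi\|^{1/n},\qquad
\bar\rho_{n}(\setA)=\max_{\Pi\in\setA^{n}}\rho(\Pi)^{1/n}.
\]
The number $\rho(\setA)$ is the \emph{joint spectral radius} of Rota and Strang~\cite{RS}. By the Berger--Wang theorem~\cite{BW},
\begin{equation}\label{eq:BW}
\rho(\setA)=\sup_{n\ge1}\bar\rho_{n}(\setA).
\end{equation}

\begin{definition}
A product $\Pi\in\setA^{n}$ is \emph{spectrum maximizing} if $\rho(\Pi)=\rho(\setA)^{n}$. A norm in $\R^{d}$ is \emph{extremal} if $\|A\|\le\rho(\setA)$ for all $A\in\setA$.
\end{definition}

A spectrum maximizing product exists exactly when the supremum in~\eqref{eq:BW} is attained. Lagarias and Wang~\cite{LW} conjectured that it always is. Bousch and Mairesse~\cite{BM} disproved this, an elementary counterexample was given in~\cite{BTV}, and an explicit one in~\cite{HMST}. The joint spectral radius is also known not to be a semialgebraic function of the matrix entries~\cite{Koz90}.

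A symmetry of $\setA$ can remove both difficulties. If $\setA$ is closed under transposition, then one of the products $A\T A$ is spectrum maximizing, as Plischke and Wirth observed in~\cite[Prop.~18]{PW}. Kozyakin~\cite{Koz24} replaced transposition by a similarity $\tau(X)=S^{-1}XS$ and studied the \emph{$\tau$-permutable} pairs $\{A,B\}$, for which $\tau(A)=B$ and $\tau(B)=A$. Their spectrum maximizing products of odd length come in pairs with distinct factor multiplicities, a kind of nonuniqueness different from the one found by Bochi and Laskawiec~\cite{BL}. As is stressed in~\cite{Koz24}, this statement presupposes that a spectrum maximizing product exists.

The comparison of these two results suggests a question: \emph{which similarity symmetries guarantee the existence of a spectrum maximizing product, as transposition does?} We answer it for every finite group of real similarities that permutes the matrices of the set transitively, in every dimension. Apart from the trivial group, the only such symmetries are the reflection groups of the plane.

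Two earlier works are close to ours. Laskawiec~\cite[Thm.~1.10]{Las} described the spectrum maximizing products of real $2{\times}2$ pairs in several regions. He proved existence when the determinants have opposite signs, and uniqueness (in case of existence) for so-called co-parallel pairs. Our positive result concerns sets with arbitrarily many matrices. Friedland~\cite{Fr} expressed the infimum of $\|A\|$ over absolute norms as a joint spectral radius. In the real case this is our quantity for the group of sign changes.

The main theorem is stated in Section~\ref{sec:main}. In Section~\ref{sec:plane} we construct extremal norms for the reflection groups of the plane, and in Section~\ref{sec:examples} we construct counterexamples for all other nontrivial groups. The proof is completed in Section~\ref{sec:proofs}.

\section{Main result}\label{sec:main}

Consider a finite group of mappings $X\mapsto S^{-1}XS$ with real $S$. Each mapping determines $S$ up to sign if we require $|\det S|=1$. These matrices form a finite group $G$, which becomes orthogonal after a change of basis. Throughout the paper we therefore assume that
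\[
G\subset O(d)\ \text{is a finite group},\qquad -I\in G.
\]
The Euclidean scalar product and norm are denoted by $\ip{\cdot}{\cdot}$ and $|\cdot|$. A \emph{reflection} is a matrix $I-2nn\T$ with $|n|=1$.

\begin{definition}
A set of matrices is called \emph{$G$-permutable} if, for some real matrix $A$, it has the form
\[
\setA_{G}(A)=\{g^{-1}Ag:\ g\in G\}.
\]
\end{definition}

If $G=\{\pm I,\pm S\}$, the two-element $G$-permutable sets are the $\tau$-permutable pairs for the involution $\tau(X)=S^{-1}XS$. It is often easier to work with the set $GA=\{gA:g\in G\}$ than with $\setA_{G}(A)$.

\begin{lemma}\label{lem:coset}
The set $\setA_{G}(A)$ has a spectrum maximizing product if and only if $GA$ has one. Moreover,
\[
\rho(\setA_{G}(A))=\rho(GA)=\inf\|A\|,
\]
where the infimum is taken over the $G$-invariant norms in $\R^{d}$.
\end{lemma}

\begin{proof}
A product of $n$ matrices from $GAG$ is similar to a product of $n$ matrices from $GA$. Conversely, with $h_{j}=g_{1}\cdots g_{j}$ we have
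\[
g_{1}A\cdots g_{n}A=(h_{1}Ah_{1}^{-1})\cdots(h_{n}Ah_{n}^{-1})\,h_{n}.
\]
When this identity is applied to the $|G|$th power of a product, the last factor is $I$. Hence
\[
\bar\rho_{n}(\setA_{G}(A))\le\bar\rho_{n}(GAG)=\bar\rho_{n}(GA)\le\bar\rho_{n|G|}(\setA_{G}(A)),
\]
which gives the first assertion and the first equality. In a $G$-invariant norm, $\rho(GA)\le\|A\|$. For $r>\rho(GA)$, the norm $\|x\|=\sup_{n\ge0}\max_{\Pi\in(GAG)^{n}}r^{-n}|\Pi x|$ is $G$-invariant and satisfies $\|A\|\le r$.
\end{proof}

Recall that a function is \emph{semialgebraic} if its graph is a finite union of sets, each defined by finitely many polynomial equations and inequalities.

\begin{theorem}\label{thm:main}
For a finite group $G\subset O(d)$ containing $-I$, the following conditions are equivalent:
\begin{enumerate}[\upshape(i)]
\item every $G$-permutable set has a spectrum maximizing product;
\item for every real $d{\times}d$ matrix $A$,
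\begin{equation}\label{eq:formula}
\rho(\setA_{G}(A))=\max_{g\in G}\rho(gA);
\end{equation}
\item the function $A\mapsto\rho(\setA_{G}(A))$ is semialgebraic;
\item either $G=\{\pm I\}$, or $d=2$ and $G$ contains a reflection.
\end{enumerate}
If \textup{(iv)} fails, then some line segment of matrices of rank at most $3$ contains uncountably many $A$ for which $\setA_{G}(A)$ has no spectrum maximizing product.
\end{theorem}

The proof is given in Section~\ref{ssec:proof-main}. The next two statements are special cases, the second by virtue of Lemma~\ref{lem:coset}.

\begin{corollary}
Let $\tau(X)=S^{-1}XS$, with real $S$, be an involution of the real $d{\times}d$ matrices other than the identity. All $\tau$-permutable pairs have spectrum maximizing products if and only if $d=2$ and $\det S<0$.
\end{corollary}

\begin{corollary}
Let $G$ be the group of matrices $\diag(\pm1,\ldots,\pm1)$, or the group of signed permutation matrices, so that the $G$-invariant norms in $\R^{d}$ are the absolute norms, or the symmetric gauge functions, respectively. For $d=2$ the infimum of $\|A\|$ over these norms equals $\max_{g\in G}\rho(gA)$. For $d\ge3$ it is not a semialgebraic function of $A$.
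\end{corollary}

\begin{example}
The basic example of~\cite{Koz24} is the pair
\[
A=\begin{pmatrix}0&-1/\varkappa\\ \varkappa&-1\end{pmatrix},\qquad
B=\begin{pmatrix}0&-\varkappa\\ 1/\varkappa&-1\end{pmatrix},\qquad \varkappa=1.331.
\]
In a suitable basis it is $G$-permutable for the group generated by the rotation through $\pi/2$. Its joint spectral radius is $1.21$, whereas the right side of~\eqref{eq:formula} is $\max\{\rho(A),\rho(AB)^{1/2}\}=1$. By Theorem~\ref{thm:main}, other pairs with the same symmetry have no spectrum maximizing product at all.
\end{example}

\section{Reflection groups of the plane}\label{sec:plane}

In this section $d=2$ and $G$ contains a reflection. Then $G$ consists of $2m$ rotations and $2m$ reflections for some $m\ge1$. We prove that
\begin{equation}\label{eq:plane}
\rho(GA)\le\max_{g\in G}\rho(gA).
\end{equation}

For $m=1$ we may take $G=\{\diag(\pm1,\pm1)\}$. If $A$ is triangular, then $\rho(GA)=\rho(A)$. Otherwise a diagonal similarity makes the off-diagonal entries of $A$ equal in modulus. One of the matrices $gA$ is then symmetric, and the Euclidean norm gives~\eqref{eq:plane}.

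From now on let $m\ge2$ and $\theta=\pi/(4m)\le\pi/8$. Identify $\R^{2}$ with $\mathbb{C}$ so that $G$ is generated by the reflections
\[
F_{\pm}z=e^{\pm2i\theta}\bar z
\]
in the sides of the sector $C=\{z:|\arg z|\le\theta\}$. The rotation through $\varphi$ is denoted by $R_{\varphi}$; thus $F_{+}F_{-}=R_{4\theta}$. The closed sectors $gC$ are called \emph{chambers}. If $x$ and $y$ lie in a common chamber, then $x$ is a point of the orbit $Gx$ nearest to $y$, and so
\begin{equation}\label{eq:chamber}
|\ip{y}{gx}|\le\ip{y}{x},\qquad g\in G.
\end{equation}

Every real matrix has the form $Az=az+b\bar z$, with $\det A=|a|^{2}-|b|^{2}$. The trace of $gA$ is $2\re(\omega a)$ if $gz=\omega z$, and $2\re(\omega\bar b)$ if $gz=\omega\bar z$. Since $m\ge2$, the right side of~\eqref{eq:plane} vanishes only for $A=0$. Put
\[
\setS=\{A:\ \rho(gA)\le1\ \text{for all}\ g\in G\},
\]
and call $A$ \emph{nonexpanding} if $\|A\|\le1$ in some $G$-invariant norm. By homogeneity, it suffices to prove that every matrix in $\setS$ is nonexpanding. Both properties are preserved by the substitutions $A\mapsto gAh$ with $g,h\in G$, and by conjugation with the map $z\mapsto\bar z$, which normalizes $G$. We will use the standard criterion for real $2{\times}2$ matrices:
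\begin{equation}\label{eq:schur}
\rho(X)\le1\quad\Longleftrightarrow\quad|\det X|\le1\ \text{ and }\ |\tr X|\le1+\det X.
\end{equation}

\subsection{Reduction to a normal form}

Let $A\in\setS$. If $|\det A|=1$, we may assume that $\det A=1$. By~\eqref{eq:schur}, $\tr FA=0$ for all reflections $F\in G$. Hence $b=0$ and $A$ is a rotation, which is nonexpanding.

If $|\det A|<1$, we multiply $A$ by a number not less than one so that $\max_{g}\rho(gA)=1$. Some $M\in GA$ then has eigenvalues $1$ and $\lambda\in(-1,1)$, that is,
\begin{equation}\label{eq:M}
M=\lambda I+(1-\lambda)P,\qquad P=xy\T,\quad\ip{y}{x}=1.
\end{equation}

\begin{lemma}\label{lem:polygon}
If a matrix~\eqref{eq:M} with $|\lambda|<1$ belongs to $\setS$, then $x$ and $y$ lie in a common chamber. If in addition $\lambda\ge0$, then $M$ is nonexpanding.
\end{lemma}

\begin{proof}
For a reflection $F=I-2nn\T\in G$ we have $\det FM=-\lambda$ and
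\[
\tr FM=(1-\lambda)\bigl(1-2\ip{n}{x}\ip{n}{y}\bigr).
\]
By~\eqref{eq:schur}, $\ip{n}{x}\ip{n}{y}\ge0$. Thus no mirror strictly separates $x$ from $y$, which proves the first assertion. By~\eqref{eq:chamber}, the polygon $\co(Gx)$ is mapped into itself by $P$, and hence by every convex combination of $P$ and $I$.
\end{proof}

It remains to consider $\lambda<0$. Put $M_{t}=(1+t)P-tI$ and $\chi=\ip{y}{R_{\pi/2}x}$. If $\chi=0$, then $M$ is symmetric and has Euclidean norm $1$, so assume that $\chi\ne0$. Let $t\in[0,1]$. For the reflections $F\in G$ we have $\rho(FM_{t})\le1$ by~\eqref{eq:chamber} and~\eqref{eq:schur}. For rotations,
\[
\det R_{\varphi}M_{t}=-t,\qquad\tr R_{\varphi}M_{t}=(1-t)\cos\varphi+(1+t)\chi\sin\varphi.
\]
Since the rotation angles in $G$ are the multiples of $4\theta$, it follows that
\begin{equation}\label{eq:Mt}
M_{t}\in\setS\quad\Longleftrightarrow\quad(1+t)|\chi|\le(1-t)\tan2\theta.
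\end{equation}
This holds for $t=-\lambda$, and equality is reached at some $t=\delta\in[-\lambda,1)$. The matrix $M$ is a convex combination of $M_{-1}=I$ and $M_{\delta}$. It is therefore enough to prove that $M_{\delta}$ is nonexpanding.

Equality in~\eqref{eq:Mt} means that one of the matrices $R_{\pm4\theta}M_{\delta}$ has trace $1-\delta$, as does $M_{\delta}$. Hence one of the matrices $F_{\mp}M_{\delta}$, which we now rename $A$, satisfies
\begin{equation}\label{eq:normal}
\det A=\delta\in(0,1),\qquad\tr F_{+}A=\tr F_{-}A=1-\delta.
\end{equation}
For $Az=az+b\bar z$ the trace conditions say that $b$ is real and $2b\cos2\theta=1-\delta$; in particular, $b>0$. Let $\psi=\arg a$. Passing to $F_{+}AF_{-}$ replaces $\psi$ by $4\theta-\psi$, and conjugating with $z\mapsto\bar z$ replaces $\psi$ by $-\psi$. Neither operation changes $b$ or $|a|$. So we may assume that $0\le\psi\le2\theta$.

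Write $a=\alpha+i\beta$. Then
\[
\tfrac14(1+\delta)^{2}=\delta+b^{2}\cos^{2}2\theta=\alpha^{2}+\beta^{2}-b^{2}\sin^{2}2\theta.
\]
Since $A\in\setS$, we have $0<2\alpha\le1+\delta$, and therefore $\beta\ge b\sin2\theta$. In the case of equality, $A$ has eigenvalues $1$ and $\delta$ and is nonexpanding by Lemma~\ref{lem:polygon}. We are left with the case
\begin{equation}\label{eq:kappa}
0<\psi\le2\theta,\qquad\kappa:=\frac{b\sin2\theta}{\beta}\in(0,1).
\end{equation}
The rest of the section uses only~\eqref{eq:normal} and~\eqref{eq:kappa}.

\subsection{Extremal norm construction}

The unit circle of the norm will be assembled from arcs of two ellipses and their images under $G$. Define $s\in(0,\theta)$ by
\[
\sin2s=\kappa\sin2\theta,
\]
and consider the positive definite forms
\begin{equation}\label{eq:q}
q_{\pm}(z)=c_{\pm}\bigl(|z|^{2}\mp\kappa\re(e^{\mp2i\theta}z^{2})\bigr)
=c_{\pm}\bigl((1\pm\kappa)|z|^{2}\mp2\kappa\ip{z}{e^{\pm i\theta}}^{2}\bigr),
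\end{equation}
where $c_{\pm}>0$ are chosen so that $q_{\pm}(e^{is})=1$.

Take the real and imaginary parts of $e^{\mp i\theta}z$ as coordinates. In them $F_{\pm}=\diag(1,-1)$, the matrix of $q_{\pm}$ is $c_{\pm}\diag(1\mp\kappa,1\pm\kappa)$, and
\[
F_{\pm}A=\begin{pmatrix}b\cos2\theta+\alpha&-\beta(1\pm\kappa)\\-\beta(1\mp\kappa)&b\cos2\theta-\alpha\end{pmatrix}.
\]
Thus $q_{\pm}$ is invariant under $F_{\pm}$, and $F_{\pm}A$ is self-adjoint with respect to $q_{\pm}$. By~\eqref{eq:normal}, the eigenvalues of $F_{\pm}A$ are $1$ and $-\delta$. Consequently,
\begin{equation}\label{eq:qA}
q_{\pm}(Az)\le q_{\pm}(z),\quad\text{with equality if}\ F_{\pm}Az=z.
\end{equation}

The derivative of $q_{+}(e^{i\varphi})/q_{-}(e^{i\varphi})$ has the sign of
\begin{multline*}
\sin(2\varphi-2\theta)\bigl(1+\kappa\cos(2\varphi+2\theta)\bigr)
+\sin(2\varphi+2\theta)\bigl(1-\kappa\cos(2\varphi-2\theta)\bigr)\\
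=2\cos2\theta\,(\sin2\varphi-\sin2s).
\end{multline*}
The ratio is therefore minimal at $\varphi=s$. Hence $q_{-}\le q_{+}$ everywhere, and the ellipses $q_{\pm}=1$ touch at $e^{is}$. The gradient of $q_{-}$ at this point is a positive multiple of
\[
e^{is}+\kappa e^{-2i\theta}e^{-is}=(\cos2s+\kappa\cos2\theta)\,e^{-is},
\]
so the common outer normal has argument $-s$.

Now put
\begin{equation}\label{eq:norm}
\|z\|^{2}=\begin{cases}q_{-}(z),&-2\theta-s\le\arg z\le s,\\ q_{+}(z),&s\le\arg z\le2\theta-s.\end{cases}
\end{equation}
The first sector is symmetric under $F_{-}$ and the second under $F_{+}$, so this function has a unique $G$-invariant extension to the plane. The curve $\|z\|=1$ is a simple closed $C^{1}$ curve made of $4m$ elliptic arcs, all of positive curvature. Hence it is convex, and $\|\cdot\|$ is a $G$-invariant norm.

Let $z^{*}$ be the point of the orbit $Gz$ lying in $C$. Since $e^{\pm i\theta}\in C$, relations~\eqref{eq:chamber} and~\eqref{eq:q} give, for all $z$,
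\begin{equation}\label{eq:sandwich}
q_{-}(z)\le q_{-}(z^{*})\le\|z\|^{2}\le q_{+}(z^{*})\le q_{+}(z).
\end{equation}

\subsection{Verification of the inequality \texorpdfstring{$\|A\|\le1$}{for the norm of A}}

We have $A=R_{\psi/2}DR_{\psi/2}$, where $D=\diag(|a|+b,|a|-b)$ is positive definite. The matrix $D$ acts on polar angles by an odd increasing homeomorphism $f_{0}$ of $\R$, with $f_{0}(\varphi+\pi)=f_{0}(\varphi)+\pi$ and $|f_{0}(\varphi)-\varphi|<\pi/2$. Then $A$ acts by
\[
f(\varphi)=\psi/2+f_{0}(\varphi+\psi/2),\qquad|f(\varphi)-\varphi|<3\pi/4.
\]
The sign of $f(\varphi)-\varphi$ is that of $\im(a+be^{-2i\varphi})=\beta-b\sin2\varphi$, and hence that of $\sin^{2}2\theta-\sin2s\sin2\varphi$. The last expression is positive at $\varphi=s$. It equals $\sin^{2}(2\theta-2s)$ at $\varphi=2\theta-s$. It is positive at $\varphi=-2\theta-s$, because $0<4\theta+2s<\pi$. Thus
\begin{equation}\label{eq:right}
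f(\varphi)>\varphi\qquad\text{for}\quad\varphi=s,\ \ 2\theta-s,\ \ -2\theta-s.
\end{equation}

\begin{lemma}\label{lem:cross}
If $\arg z\in J:=[f^{-1}(s),s]$, then $q_{+}(Az)\le q_{-}(z)$.
\end{lemma}

\begin{proof}
A small decrease of $\psi$, with $|a|$ and $b$ fixed, preserves~\eqref{eq:normal} and~\eqref{eq:kappa}. So, by continuity, we may assume that $\psi<2\theta$.

Consider the quadratic form $Q(z)=q_{-}(z)-q_{+}(Az)$. By~\eqref{eq:qA}, and since $q_{+}=q_{-}$ on the ray $\arg z=s$, it is nonnegative at both ends of $J$. Suppose that it is negative at some point of $J$. Then both of its null lines have angles in $J$, and $Q>0$ on all lines that have no angle in $J$.

Define $\xi\in(0,2\theta)$ by $\xi+f_{0}(\xi)=2\theta$, and put $\varphi_{\pm}=\pm\xi-\psi/2$. Then $f(\varphi_{\pm})=\pm2\theta-\varphi_{\pm}$. Hence $e^{i\varphi_{\pm}}$ is an eigenvector of $F_{\pm}A$ with a positive eigenvalue, which must be $1$. The equality case of~\eqref{eq:qA} and the inequality $q_{-}\le q_{+}$ give $Q(e^{i\varphi_{\pm}})\le0$. So both angles $\varphi_{\pm}$ lie in $J$ modulo $\pi$. As $\varphi_{\pm}\in(-3\pi/8,\pi/4)$ and $J\subset(-3\pi/4,\pi/8)$, they lie in $J$ itself. It follows that $f(\varphi_{-})\ge s\ge\varphi_{+}$. This is impossible, since $\varphi_{+}-f(\varphi_{-})=2\theta-\psi>0$.
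\end{proof}

Let $\nu(\varphi)\in(\varphi-\pi/2,\varphi+\pi/2)$ be the argument of the outer normal to the curve $\|z\|=1$ at the point with polar angle $\varphi$. The function $\nu$ is increasing, $\nu(s)=-s$, and by symmetry $\nu(\pm2\theta-s)=\pm2\theta+s$. The function
\[
h(\varphi)=\varphi+\nu(f(\varphi))
\]
is increasing and satisfies $h(\varphi+\pi)=h(\varphi)+2\pi$. By~\eqref{eq:right},
\begin{equation}\label{eq:h}
h(2\theta-s)\ge4\theta,\qquad h\bigl(f^{-1}(-2\theta-s)\bigr)\le-4\theta.
\end{equation}

Choose $x$ with $\|x\|=1$ and $\|Ax\|=\|A\|$. Replacing $x$ by $-x$ if necessary, we can choose its argument $\varphi$ so that $|h(\varphi)|\le\pi$. Let $y$ be the gradient of the norm at $Ax$. Since the norm is $G$-invariant, the quantity
\[
\ip{y}{R_{-4k\theta}AR_{4k\theta}x}=\re(ax\bar y)+b\,|x|\,|y|\cos\bigl(h(\varphi)+8k\theta\bigr),\qquad k\in\mathbb{Z},
\]
does not exceed $\|A\|$, and it equals $\|A\|$ for $k=0$. Hence $|h(\varphi)|\le4\theta$. By~\eqref{eq:h}, this implies $\varphi\le2\theta-s$ and $f(\varphi)\ge-2\theta-s$. Three cases remain, and they are settled by \eqref{eq:qA}--\eqref{eq:sandwich} and Lemma~\ref{lem:cross}:
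\begin{align*}
\varphi\ge s:&\qquad\|Ax\|^{2}\le q_{+}(Ax)\le q_{+}(x)=\|x\|^{2},\\
f(\varphi)\le s:&\qquad\|Ax\|^{2}=q_{-}(Ax)\le q_{-}(x)\le\|x\|^{2},\\
\varphi<s<f(\varphi):&\qquad\|Ax\|^{2}\le q_{+}(Ax)\le q_{-}(x)\le\|x\|^{2}.
\end{align*}
Thus $\|A\|\le1$, and~\eqref{eq:plane} is proved.

\section{Basic examples}\label{sec:examples}

For each group $G$ that violates condition (iv) we will construct matrices $A(t)$, $A_{0}(t)$ and $A_{1}(t)$, affine in $t$, such that
\begin{equation}\label{eq:reduce}
\bar\rho_{n}(GA(t))=\bar\rho_{n}(\{A_{0}(t),A_{1}(t)\})\qquad\text{for all}\ n,
\end{equation}
and such that the pair satisfies the hypotheses of Lemma~\ref{lem:criterion} below.

\subsection{Two tools}

For a word $w=w_{1}\ldots w_{n}$ in the letters $0,1$ put $A_{w}=A_{w_{1}}\cdots A_{w_{n}}$. Call $w$ \emph{sparse} if $w=0^{n}$ with $n\ge0$, or if $w=0^{n_{0}}10^{n_{1}}\ldots10^{n_{k}}$ with all $n_{j}\ge3$.

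Let $\cX$ and $\cY$ be closed convex cones with nonempty interiors such that $\ip{y}{x}>0$ for all nonzero $x\in\cX$, $y\in\cY$. We call them \emph{invariant cones} for a set of matrices if each of the matrices maps $\cX\setminus\{0\}$ into the interior of $\cX$, and its transpose maps $\cY\setminus\{0\}$ into the interior of $\cY$. By the Perron--Frobenius theorem for cones~\cite[Ch.~1]{BP}, every product then has a simple positive eigenvalue exceeding the moduli of the others. Its right and left eigenvectors, the \emph{Perron vectors}, can be taken in $\cX$ and $\cY$.

\begin{lemma}\label{lem:criterion}
Let $A_{0},A_{1}$ depend polynomially on $t\in[t',t'']$ and have invariant cones $\cX,\cY$ independent of $t$. Suppose that
\begin{equation}\label{eq:exchange}
\ip{y}{A_{0w0}x}\ip{y'}{A_{1w1}x'}<\ip{y}{A_{0w1}x'}\ip{y'}{A_{1w0}x}
\end{equation}
for all $t$, all sparse $w$, and all nonzero $x,x'\in\cX$, $y,y'\in\cY$. Suppose also that $\gamma(t')<1<\gamma(t'')$, where
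\[
\gamma(t)=\ip{y_{t}}{A_{1}x_{t}}/\ip{y_{t}}{A_{0}x_{t}}
\]
and $x_{t},y_{t}$ are the Perron vectors of $A_{0}$. Then $\{A_{0},A_{1}\}$ has no spectrum maximizing product for uncountably many $t$, and $\rho(\{A_{0},A_{1}\})$ is not a semialgebraic function of $t$.
\end{lemma}

The proof is postponed to Section~\ref{ssec:proof-criterion}. The second tool lets us discard most elements of $G$.

\begin{lemma}\label{lem:local}
Let $u,v\in\R^{d}$ and let $K$ be a nonempty subset of $G$. Suppose that $\ip{v}{ku}=1$ for $k\in K$, and that $|\ip{v}{gu}|<1$ for $g\in G$ outside $K\cup(-K)$. Then every $A$ in some neighborhood of $uv\T$ satisfies $\bar\rho_{n}(GA)=\bar\rho_{n}(KA)$ for all $n$.
\end{lemma}

\begin{proof}
Take $\ip{v}{\cdot}$ as the first coordinate. Only the first column of $guv\T$ is then nonzero, and its top entry is $\ip{v}{gu}$. By rescaling the other coordinates, we bring all these matrices arbitrarily close to $\ip{v}{gu}E$, where $E=\diag(1,0,\ldots,0)$. The matrix $E$ is similar to the matrix with all entries $1/d$. Hence, in a suitable basis, the entrywise inequalities $|gA|<kA$ hold for $A=uv\T$, $k\in K$ and $g\notin K\cup(-K)$. They persist for nearby $A$. Since $|X|\le Y$ implies $\rho(X)\le\rho(Y)$, all factors of a product can be replaced by elements of $KA$ without decreasing its spectral radius.
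\end{proof}

\subsection{Groups not generated by reflections}\label{ssec:nonrefl}

Let $G\ne\{\pm I\}$ be such a group. Take a vector $v$ with trivial stabilizer and consider its Dirichlet cone
\[
\{u:\ \ip{v}{u}\ge\ip{v}{gu}\ \text{for all}\ g\in G\}.
\]
Each facet lies in one of the hyperplanes $H_{g}=(v-g^{-1}v)^{\perp}$, $g\ne I$. These hyperplanes are distinct, because no three points of a sphere are collinear. The images of the cone under $G$ tile $\R^{d}$, and any two tiles are joined by a chain of tiles with common facets. So the elements $g$ that correspond to facets generate $G$, and one of them is not a reflection.

Fix this $g$. It does not fix $H_{g}$ pointwise, so its facet contains a point $u$ with $gu\ne u$ that lies in no other hyperplane $H_{h}$. The maximum of $\ip{v}{hu}$ over $h\in G$ is attained only at $I$ and $g$. It is positive, since $-I\in G$ and $|G|>2$. After rescaling $u$ we have
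\[
\ip{v}{u}=\ip{v}{gu}=1,
\]
and Lemma~\ref{lem:local} applies with $K=\{I,g\}$.

\begin{lemma}\label{lem:pq}
There are vectors $p\perp v$ and $q\perp u$ such that
\[
b:=\ip{v}{gp}<0,\qquad\ip{q}{gu}>0,\qquad\ip{q}{p}>0,\qquad\ip{q}{gp-b\,gu}>0.
\]
\end{lemma}

\begin{proof}
The vectors $z=gu-u\ne0$ and $p'=gp-b\,gu$ lie in $v^{\perp}$. Every linear functional on $v^{\perp}$ extends to one vanishing at $u$. So it suffices to find $p\in v^{\perp}$ with $b<0$ and a functional positive at $z$, $p$ and $p'$.

If $g^{2}\ne I$, take $p=z$. Then $b=\ip{v}{g^{2}u}-1<0$, since $g^{2}\notin\{I,g\}$. The functional exists unless $p'=\lambda z$ with $\lambda\le0$. In that case $gu=u+z$ and $gz=bu+(\lambda+b)z$. So $g$ preserves the plane spanned by $u$ and $z$ and has determinant $\lambda$ there. Being orthogonal, it acts on this plane as a reflection. This gives $g^{2}u=u$ and $b=0$, a contradiction.

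If $g^{2}=I$, let $e$ be the multiple of $v-gv$ with $\ip{v}{e}=1$, and take $p=e-u$. Since $ge=-e$, we get $b=-2$ and $p'=z-p$. If $p=\lambda z$, then $u=e-\lambda z$ satisfies $gu=-u$, which is false. Thus $p$ and $z$ are independent, and we take a functional equal to $1$ at $p$ and to $2$ at $z$.
\end{proof}

Put $u_{t}=u+t(g^{-1}v-v)$ and, for small $\varepsilon>0$,
\[
A(t)=u_{t}v\T+\varepsilon pq\T=UV\T,
\]
where $U$ has columns $u_{t},\varepsilon p$ and $V$ has columns $v,q$. Define
\[
A_{i}=V\T g^{i}U=\begin{pmatrix}a_{i}&\varepsilon b_{i}\\c_{i}&\varepsilon d_{i}\end{pmatrix},\qquad i=0,1;
\]
the numbers $a_{i},b_{i},c_{i},d_{i}$ do not depend on $\varepsilon$. The products $g^{i_{1}}A\cdots g^{i_{n}}A$ and $A_{i_{1}}\cdots A_{i_{n}}$ have the same nonzero eigenvalues. Hence Lemma~\ref{lem:local} gives~\eqref{eq:reduce} for small $|t|$ and $\varepsilon$.

At $t=0$ we have $a_{0}=a_{1}=1$ and $b_{0}=c_{0}=0$. By Lemma~\ref{lem:pq}, the inequalities
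\[
a_{i}>0,\qquad a_{i}d_{i}-b_{i}c_{i}>0,\qquad\frac{b_{1}}{a_{1}}<\frac{b_{0}}{a_{0}},\qquad\frac{c_{1}}{a_{1}}>\frac{c_{0}}{a_{0}}
\]
hold on a small interval $|t|\le t_{*}$. Let $L$ exceed all $|b_{i}/a_{i}|$ and $|c_{i}/a_{i}|$ on this interval. Let $\cX$ and $\cY$ be the cones spanned by the vectors $(1,\xi)$ and $(1,\varepsilon\xi)$, respectively, with $|\xi|\le L$. For nonzero $x\in\cX$ and $y\in\cY$, the vectors $A_{i}x$ and $A_{i}\T y$ are positive multiples of
\[
\bigl(1,\ c_{i}/a_{i}+O(\varepsilon)\bigr)\quad\text{and}\quad\bigl(1,\ \varepsilon b_{i}/a_{i}+O(\varepsilon^{2})\bigr).
\]
So the cones are invariant for small $\varepsilon$. The left side of~\eqref{eq:exchange} minus its right side equals
\[
\det(A_{0}\T y,A_{1}\T y')\cdot\det A_{w}\cdot\det(A_{0}x,A_{1}x').
\]
For small $\varepsilon$ the first factor is negative and the other two are positive, for every $w$. Finally, $\gamma=a_{1}/a_{0}+O(\varepsilon)$ and $a_{1}-a_{0}=t\,|g^{-1}v-v|^{2}$. Hence $\gamma(-t_{*})<1<\gamma(t_{*})$ for small $\varepsilon$, and all hypotheses of Lemma~\ref{lem:criterion} hold.

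\subsection{Reflection groups in dimension at least three}\label{ssec:refl}

Let $G$ be generated by reflections and let $d\ge3$. Since $-I\in G$, there are $d$ simple roots $n_{1},\ldots,n_{d}$, which we take of unit length. They are linearly independent, and the scalar product of two different ones is either $0$ or at most $-1/2$; see~\cite[Ch.~1]{Hum}. As $|n_{1}+n_{2}+n_{3}|^{2}>0$, two of them, say $n_{1}$ and $n_{2}$, are orthogonal.

Take a unit vector $e$ orthogonal to $n_{1},n_{2}$ with $\ip{e}{n_{j}}>0$ for $j\ge3$. The stabilizer of a point of the closed fundamental chamber is generated by the simple reflections fixing it~\cite[Thm.~1.12]{Hum}. So the stabilizer $K$ of $e$ is generated by the reflections $F_{1},F_{2}$ with normals $n_{1},n_{2}$, and Lemma~\ref{lem:local} applies with $u=v=e$.

On the subspace with basis $e,n_{1},n_{2}$ the group $K$ acts by the matrices $\diag(1,\pm1,\pm1)$. Let $A(t)$ vanish on its orthogonal complement and act on it by
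\begin{equation}\label{eq:B}
B=\begin{pmatrix}1&\eta&-\eta\varepsilon t\\ \eta\varepsilon/2&\varepsilon^{2}&\varepsilon\\ \eta&\varepsilon&10\varepsilon^{2}\end{pmatrix},\qquad\frac14\le t\le\frac34.
\end{equation}
We first choose a small $\varepsilon>0$, and then a sufficiently small $\eta\in(0,\varepsilon)$. Put
\[
A_{0}=B,\qquad A_{1}=F_{1}BF_{2}.
\]
The ray through $(1,\eta z)\in\R^{3}$ will be represented by the point $z\in\R^{2}$. Inequalities between vectors are understood coordinatewise.

\subsubsection*{Proof of~\eqref{eq:reduce}}
By Lemma~\ref{lem:local}, $\bar\rho_{n}(GA)=\bar\rho_{n}(KB)=\bar\rho_{n}(KBK)$. A matrix
\[
M=\diag(1,s_{1},s_{2})\,B\,\diag(1,s_{1}',s_{2}')\in KBK
\]
and its transpose act on the square $[-2,2]^{2}$ by
\begin{equation}\label{eq:action}
z\mapsto\bigl(s_{1}\varepsilon(\tfrac12+s_{2}'z_{2}+O(\varepsilon)),\ s_{2}+O(\varepsilon)\bigr),\qquad
\zeta\mapsto\bigl(s_{1}'+O(\varepsilon),\ O(\varepsilon)\bigr).
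\end{equation}
Thus this square defines invariant cones for $KBK$.

Let $\Pi=M_{n}\cdots M_{1}$ have the largest spectral radius $\lambda$ in $(KBK)^{n}$. Let $x=(1,\eta z)$ and $y=(1,\eta\zeta)$ be its Perron vectors and $P$ its characteristic polynomial. The adjugate of $\lambda I-\Pi$ is $P'(\lambda)xy\T/\ip{y}{x}$, and $P'(\lambda)>0$. Since $F_{k}\Pi=\Pi-2n_{k}n_{k}\T\Pi$ is a rank-one perturbation of $\Pi$,
\[
\det(\lambda I-F_{k}\Pi)=\frac{2\lambda P'(\lambda)\,\eta^{2}z_{k}\zeta_{k}}{\ip{y}{x}},\qquad k=1,2.
\]
If this were negative, $F_{k}\Pi\in(KBK)^{n}$ would have a real eigenvalue greater than $\lambda$. Hence $z_{k}\zeta_{k}\ge0$, and some element of $K$ makes both $x$ and $y$ nonnegative.

The same is true for each cyclic permutation $M_{j}\cdots M_{1}M_{n}\cdots M_{j+1}$; let $k_{j}\in K$ be the corresponding element, with $k_{0}=k_{n}$. Replacing $M_{j}$ by $k_{j}M_{j}k_{j-1}$, we may assume that the Perron vectors $x_{j},y_{j}$ of all cyclic permutations are nonnegative. Up to positive factors, $M_{j}x_{j-1}=x_{j}$ and $M_{j}\T y_{j}=y_{j-1}$. By~\eqref{eq:action}, every $M_{j}$ has $s_{2}=s_{1}'=1$. Then $z_{2}=1+O(\varepsilon)$ for every $x_{j}$, and the first coordinate in~\eqref{eq:action} shows that $s_{1}=s_{2}'$. Thus $M_{j}\in\{A_{0},A_{1}\}$ for all $j$, which proves~\eqref{eq:reduce}.

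\subsubsection*{The hypotheses of Lemma~\ref{lem:criterion}}
With $\sigma=(-1)^{i}$ we have
\[
A_{i}=\begin{pmatrix}1&\eta r_{i}\T\\ \eta l_{i}&L_{i}\end{pmatrix},\quad
l_{i}=\begin{pmatrix}\sigma\varepsilon/2\\1\end{pmatrix},\quad
r_{i}=\begin{pmatrix}1\\-\sigma\varepsilon t\end{pmatrix},\quad
L_{i}=\begin{pmatrix}\sigma\varepsilon^{2}&\varepsilon\\ \varepsilon&10\sigma\varepsilon^{2}\end{pmatrix}.
\]
The matrices $A_{i}$ and $A_{i}\T$ act by the maps
\[
\Phi_{i}(z)=\frac{l_{i}+L_{i}z}{1+\eta^{2}\ip{r_{i}}{z}},\qquad
\Psi_{i}(\zeta)=\frac{r_{i}+L_{i}\zeta}{1+\eta^{2}\ip{l_{i}}{\zeta}}.
\]
Let $\cX$ and $\cY$ be the cones represented by the rectangles
\[
Z=[0,2\varepsilon]\times[1-\varepsilon,1+\varepsilon],\qquad Z^{*}=[1-\varepsilon,1+\varepsilon]\times[0,2\varepsilon].
\]

First set $\eta=0$ in the formulas for the maps. For $z\in Z$ and $\zeta\in Z^{*}$,
\begin{align*}
\Phi_{i}(z)&=\bigl(\varepsilon(1+\sigma/2)+O(\varepsilon^{2}),\ \ 1+\varepsilon z_{1}+10\sigma\varepsilon^{2}+O(\varepsilon^{3})\bigr),\\
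\Psi_{i}(\zeta)&=\bigl(1+\varepsilon\zeta_{2}+\sigma\varepsilon^{2}+O(\varepsilon^{3}),\ \ \varepsilon(1-\sigma t)+O(\varepsilon^{2})\bigr).
\end{align*}
Hence, for $z,z'\in Z$ and $\zeta,\zeta'\in Z^{*}$, there are $\alpha,\beta\in[-2,2]$ such that
\begin{align*}
\Delta&:=\Phi_{0}(z)-\Phi_{1}(z')=\bigl(\varepsilon+O(\varepsilon^{2}),\ \ (20+\alpha)\varepsilon^{2}+O(\varepsilon^{3})\bigr),\\
\Delta^{*}&:=\Psi_{0}(\zeta)-\Psi_{1}(\zeta')=\bigl((2+\beta)\varepsilon^{2}+O(\varepsilon^{3}),\ \ -2t\varepsilon+O(\varepsilon^{2})\bigr).
\end{align*}
Direct multiplication gives
\begin{align*}
\ip{\Delta^{*}}{\Delta}&=\bigl(2+\beta-2t(20+\alpha)\bigr)\varepsilon^{3}+O(\varepsilon^{4}),\\
L_{0}\Delta^{*}&=\bigl(-2t\varepsilon^{2}+O(\varepsilon^{3}),\ \ (2+\beta-20t)\varepsilon^{3}+O(\varepsilon^{4})\bigr),\\
L_{0}^{2}L_{1}&=\varepsilon^{3}\begin{pmatrix}10\varepsilon-\varepsilon^{3}&1-109\varepsilon^{2}\\1+89\varepsilon^{2}&\varepsilon-1000\varepsilon^{3}\end{pmatrix}.
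\end{align*}
Since $t\ge1/4$, the three leading coefficients in the first two lines are at most $-5$, $-1/2$ and $-1$.

Fix a small $\varepsilon$. By compactness, there is $c>0$ such that the following statements hold for all sufficiently small $\eta\ge0$ and all $t,z,z',\zeta,\zeta'$:
\begin{enumerate}[(a)]
\item $\Phi_{i}$ and $\Psi_{i}$ map $Z$ and $Z^{*}$, respectively, into their interiors;
\item $\Delta>0$ and $\ip{\Delta^{*}}{\Delta}\le-c|\Delta|$;
\item both coordinates of $\Psi_{0}\Psi_{0}(\zeta)-\Psi_{0}\Psi_{1}(\zeta')$ are at most $-c$;
\item the Jacobian matrices of $\Phi_{0}$ and $\Phi_{0}\Phi_{0}\Phi_{1}$ have positive entries on $Z$.
\end{enumerate}
By (a), the cones are invariant.

To prove~\eqref{eq:exchange}, let $z,z',\zeta,\zeta'$ represent $x,x',y,y'$. A nonempty sparse word has the form $w=0v$, where $v$ is a concatenation, possibly empty, of blocks $0$ and $001$. Let $\Phi_{v}$ be the map induced by $A_{v}$, and put
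\[
\hat z=\Phi_{v}\Phi_{0}(z),\quad\hat z'=\Phi_{v}\Phi_{1}(z'),\quad
\hat\zeta=\Psi_{0}\Psi_{0}(\zeta),\quad\hat\zeta'=\Psi_{0}\Psi_{1}(\zeta').
\]
By (b), (d) and the convexity of $Z$, we have $\hat z>\hat z'$. Then (c) yields
\begin{equation}\label{eq:hat}
\ip{\hat\zeta-\hat\zeta'}{\hat z-\hat z'}\le-c\,|\hat z-\hat z'|<0.
\end{equation}
For the empty word $w$, omit $\Phi_{v}$ and the outer $\Psi_{0}$ in these definitions; then~\eqref{eq:hat} is (b). In both cases the left side of~\eqref{eq:exchange} minus its right side is a positive multiple of
\begin{multline*}
(1+\eta^{2}\ip{\hat\zeta}{\hat z})(1+\eta^{2}\ip{\hat\zeta'}{\hat z'})
-(1+\eta^{2}\ip{\hat\zeta}{\hat z'})(1+\eta^{2}\ip{\hat\zeta'}{\hat z})\\
=\eta^{2}\ip{\hat\zeta-\hat\zeta'}{\hat z-\hat z'}+\eta^{4}\det(\hat\zeta,\hat\zeta')\det(\hat z,\hat z').
\end{multline*}
The last term is $O(\eta^{4}|\hat z-\hat z'|)$ uniformly in $w$. So, once $\eta$ is small enough, \eqref{eq:hat} implies~\eqref{eq:exchange} for all sparse words simultaneously.

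Finally, for $x=(1,\eta z)$ and $y=(1,\eta\zeta)$ with $z\in Z$ and $\zeta\in Z^{*}$,
\[
\ip{y}{(A_{0}-A_{1})x}=\eta^{2}\varepsilon\bigl(1-2t+O(\varepsilon)\bigr).
\]
Hence $\gamma(1/4)<1<\gamma(3/4)$, and all hypotheses of Lemma~\ref{lem:criterion} hold.

\section{Proofs and auxiliary relations}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{ssec:proof-main}

Condition (iv) implies (ii). This is trivial for $G=\{\pm I\}$, and in the planar case it follows from Lemma~\ref{lem:coset}, \eqref{eq:BW} and~\eqref{eq:plane}. Condition (ii) says that $GA$ has a spectrum maximizing product of length one, so it implies (i) by Lemma~\ref{lem:coset}. It also implies (iii), since the spectral radius of a matrix is semialgebraic.

Suppose that (iv) fails. Then $G\ne\{\pm I\}$, and either $G$ is not generated by reflections, or it is and $d\ge3$. Sections~\ref{ssec:nonrefl} and~\ref{ssec:refl} provide a nonconstant affine family $A(t)$ of matrices of rank at most $3$, related by~\eqref{eq:reduce} to a pair satisfying the hypotheses of Lemma~\ref{lem:criterion}. By~\eqref{eq:BW}, \eqref{eq:reduce} and Lemma~\ref{lem:coset}, the set $\setA_{G}(A(t))$ has the same joint spectral radius as this pair, and it has a spectrum maximizing product only if the pair has one. Lemma~\ref{lem:criterion} now shows that (i) and (iii) fail, and gives the last assertion of the theorem.\qed

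\subsection{Proof of Lemma~\ref{lem:criterion}}\label{ssec:proof-criterion}

Divide both matrices by $\rho(A_{0})$, which is a positive continuous semialgebraic function of $t$. Choose $x_{t},y_{t}$ continuous in $t$ with $\ip{y_{t}}{x_{t}}=1$. Then $\gamma=\ip{y_{t}}{A_{1}x_{t}}$ is continuous and semialgebraic, and for some $\lambda\in(0,1)$ we have, uniformly in $t$,
\begin{equation}\label{eq:power}
A_{0}^{n}=x_{t}y_{t}\T+O(\lambda^{n}).
\end{equation}
Put $r(t)=\rho(\{A_{0},A_{1}\})$. Let $t_{0}$ be the largest solution of $\gamma(t)=1$, so that $\gamma>1$ on $(t_{0},t'']$.

\subsubsection*{Step 1: behavior of $r$ near $t_{0}$}
Apply~\eqref{eq:exchange} with $w=0^{n}$, $x=x_{t}$ and $y=y_{t}$. By compactness, there are constants $c_{n}<1$ such that
\begin{equation}\label{eq:gap}
\ip{y'}{A_{10^{n}1}x'}\le c_{n}\ip{y'}{A_{1}x_{t}}\ip{y_{t}}{A_{1}x'}
\end{equation}
for all $t$, $x'\in\cX$ and $y'\in\cY$. Let $u=10^{n_{1}}\ldots10^{n_{k}}$. Repeated use of~\eqref{eq:gap} gives $\ip{y_{t}}{A_{u}^{j}A_{1}x_{t}}\le\gamma\prod_{i}(\gamma c_{n_{i}})^{j}$. Taking $j$th roots and letting $j\to\infty$, we obtain
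\[
\rho(A_{u})\le\prod_{i=1}^{k}\gamma c_{n_{i}}.
\]
Every word containing $1$ is a cyclic permutation of such a word $u$. For a given $N$ and for $t\ge t_{0}$ close enough to $t_{0}$, the factors with $n_{i}<N$ are at most one. Consequently,
\begin{equation}\label{eq:upper}
1\le r(t)\le\gamma(t)^{1/N}.
\end{equation}
In particular, $r(t_{0})=1$, and $(r-1)/(\gamma-1)\to0$ as $t\downarrow t_{0}$.

The matrix $A_{1}x_{t}y_{t}\T$ has the simple eigenvalue $\gamma$, and its other eigenvalues are zero. By~\eqref{eq:power}, $\rho(A_{1}A_{0}^{n})=\gamma+O(\lambda^{n})$. This exceeds $1+(\gamma-1)/2$ for some $n=O(|\log(\gamma-1)|)$. Hence there is $c>0$ such that, for $t>t_{0}$ close to $t_{0}$,
\begin{equation}\label{eq:lower}
\frac{r-1}{\gamma-1}\ge\frac{c}{|\log(\gamma-1)|}.
\end{equation}

As $t\downarrow t_{0}$, a positive semialgebraic function is asymptotic to a constant times a power of $t-t_{0}$. Thus $|\log(\gamma-1)|=O(|\log(t-t_{0})|)$. If $r$ were semialgebraic, the left side of~\eqref{eq:lower} would tend to zero like a positive power of $t-t_{0}$, which contradicts~\eqref{eq:lower}. So $r$ is not semialgebraic.

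\subsubsection*{Step 2: excluded subwords}
Put $\tA_{i}=A_{i}/r$. The closure of the semigroup generated by $\tA_{0},\tA_{1}$ is a semigroup $\Sigma$, and its elements have spectral radius at most $1$. Say that a word $u$ \emph{occurs} at $t$ if it is a subword of a power of some word $v$ for which $A_{v}$ is spectrum maximizing.

If $u$ occurs, then $\rho(\tA_{u'u})=1$ for some word $u'$. Let $x,\tilde y$ be the Perron vectors of $\tA_{u'u}$, with $\ip{\tilde y}{x}=1$, and put $y=\tA_{u'}\T\tilde y\in\cY$. Then
\begin{equation}\label{eq:occurs}
\ip{y}{\tA_{u}x}=1,\qquad xy\T=\lim_{j\to\infty}\tA_{u'u}^{j}\tA_{u'}\in\Sigma.
\end{equation}

We claim that $0w0$ and $1w1$ cannot both occur at the same $t$ if $w$ is sparse. Otherwise take $x,y$ and $x',y'$ from~\eqref{eq:occurs} for these two words. The matrix $xy\T\tA_{0w1}\,x'(y')\T\tA_{1w0}\in\Sigma$ has the eigenvalue $\ip{y}{\tA_{0w1}x'}\ip{y'}{\tA_{1w0}x}$. By~\eqref{eq:exchange} it exceeds $1$, which is impossible.

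Next we claim that none of the words $11$, $101$, $1001$ occurs on some interval $[t_{0},t_{1}]$ with $t_{1}>t_{0}$. Otherwise a fixed word $10^{n}1$ occurs along a sequence of parameters $t\ge t_{0}$ tending to $t_{0}$. For each of them, \eqref{eq:occurs} provides $x'\in\cX$ and $y'\in\cY$, which we rescale to unit length, such that
\[
\ip{y'}{\tA_{10^{N}1}x'}\le\ip{y'}{\tA_{10^{n}1}x'}\qquad\text{for all}\ N.
\]
Pass to the limit along a subsequence, using $r\to1$ from~\eqref{eq:upper}, and then let $N\to\infty$. By~\eqref{eq:power}, at $t=t_{0}$ we obtain
\[
\ip{y'}{A_{1}x_{t}}\ip{y_{t}}{A_{1}x'}\le\ip{y'}{A_{10^{n}1}x'},
\]
contrary to~\eqref{eq:gap}. We also choose $t_{1}$ so that~\eqref{eq:lower} holds on $(t_{0},t_{1}]$.

\subsubsection*{Step 3: factor multiplicities}
Let $t\in[t_{0},t_{1}]$. If $1w1$ occurs, then $w$ is sparse by the second claim, and $0w0$ does not occur by the first. Compare two occurring words of equal length letter by letter. Their mismatches must alternate between the types $(0,1)$ and $(1,0)$, because two consecutive mismatches of one type would produce subwords $0w0$ and $1w1$. So the numbers of ones in the two words differ by at most one.

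It follows that all spectrum maximizing products at $t$ have the same proportion $p/q$ of factors $A_{1}$, where $p$ and $q$ are coprime. In the periodic sequence generated by such a product, the numbers of ones in blocks of length $q$ differ by at most one and have mean $p$. They are therefore all equal to $p$, and the sequence has period $q$. Hence, if a spectrum maximizing product exists, there is one of length $q$.

Let $T_{p/q}$ be the set of $t\in[t_{0},t_{1}]$ at which some product of length $q$ with $p$ factors $A_{1}$ is spectrum maximizing. By~\eqref{eq:BW} and the continuity of the spectral radius, a fixed word is spectrum maximizing on a closed set of parameters. So the sets $T_{p/q}$ are closed. They are pairwise disjoint, and their union is the set of $t\in[t_{0},t_{1}]$ at which a spectrum maximizing product exists. By Step~1, $T_{0/1}=\{t_{0}\}$.

If the complement of this union were at most countable, we could add its points as singletons. This would partition $[t_{0},t_{1}]$ into at most countably many nonempty closed sets, at least two in number. By Sierpi\'nski's theorem~\cite{Sier}, a compact interval has no such partition. The complement is therefore uncountable.\qed

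\section{Notes and comments}

\begin{remark}
Several ideas used above come from earlier work. Balanced words underlie the counterexamples of~\cite{BM,BTV,HMST}, and the argument with a partition of the parameter interval into closed sets follows~\cite{BTV}. Inequality~\eqref{eq:exchange} is a cross-ratio obstruction of the type used by Bochi and Rams~\cite{BR}. For $2{\times}2$ pairs such as those of Section~\ref{ssec:nonrefl}, Laskawiec's uniqueness theorem for co-parallel pairs~\cite{Las} can replace Steps~2 and~3, up to the final partition argument. The restriction to sparse words is what allows us to treat the $3{\times}3$ matrix~\eqref{eq:B}. Aligning the signs of left and right eigenvectors, as in Section~\ref{ssec:refl}, is familiar from Rump's theory of the sign-real spectral radius~\cite{Rump}.
\end{remark}

\begin{remark}
For a specially chosen group a symmetric counterexample is easy to obtain. If $\{P,Q\}$ has no spectrum maximizing product, then neither has the permutable pair $\{\diag(P,Q),\diag(Q,P)\}$. In Theorem~\ref{thm:main} the group and the dimension are prescribed. The theorem covers, for instance, the symmetry groups of the cube and the icosahedron in $\R^{3}$, and the Weyl group of type $E_{8}$ in $\R^{8}$.
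\end{remark}

\begin{remark}
Suppose that condition (iv) holds and that the maximum in~\eqref{eq:formula} is attained at an element $g$ of order $k$. Then
\[
(gAg^{-1})(g^{2}Ag^{-2})\cdots(g^{k}Ag^{-k})=(gA)^{k}
\]
is a spectrum maximizing product for $\setA_{G}(A)$. When (iv) fails, our proof gives the existence of exceptional values of $t$ but does not compute any of them. We have not considered complex matrices, infinite compact groups, or groups that combine similarities with transposition.
\end{remark}

\section{Conclusion}

We asked which finite groups of real similarities guarantee a spectrum maximizing product for each of their orbits. Apart from the trivial group, these are exactly the reflection groups of the plane, and for them the joint spectral radius of an orbit is the largest of the numbers $\rho(gA)$. Every other group, including the one behind the examples of~\cite{Koz24}, has orbits that violate the finiteness conjecture, and no semialgebraic formula gives the joint spectral radius of all its orbits.

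\end{document}
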